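\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Vanishing dependence with non-vanishing impact]{Vanishing dependence with non-vanishing impact: long-horizon investment and reinsurance under nonparametric learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model of B\"auerle and Leimcke, every claim above a threshold triggers a stock market crash. They observed numerically that even a very remote threshold makes an insurer with exponential utility much more prudent. We prove that nonparametric learning turns this observation into a discontinuity at zero dependence. The interest rate is zero and the claim intensity is known. For a class of priors on the claim size distribution, which includes Dirichlet and logistic Gaussian process priors under support and moment conditions, the optimal action at time $sT$ converges almost surely as the horizon $T$ tends to infinity. The limit solves an explicit convex program which depends on the prior only through the largest possible claim. If the threshold then tends to this largest claim, which may be infinite and carries no mass, the crash probability vanishes. Nevertheless the investment stays strictly below the Merton amount during an explicit initial fraction of the horizon. For unbounded claims and Dirichlet priors we also find the critical horizon: an unobserved catastrophe of prior weight $\eps$ starts to matter when $T$ exceeds an explicit multiple of $\log(1/\eps)$.
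\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} Risk Theory, Stochastic Control, Dependence Modeling, Dirichlet Process, Large Deviations

\noindent\textsc{JEL} C61, C11, C14, G22}

\section{Introduction}

Catastrophes which hit the assets and the liabilities of an insurer at the same time are rare, and a company may operate for decades without seeing one. It is tempting to conclude that a sufficiently remote scenario of this kind can be left out of the investment decision. B\"auerle and Leimcke \cite{BL} gave a reason to doubt this. In their model the stock drops whenever a claim exceeds a threshold $L$. In an example where this happens with probability $e^{-10}$ per claim, they found that the optimal investment falls from the Merton amount $37.5$ to $25.19$. This raises the question whether the effect is only large, or whether it can survive when the dependence tends to zero.

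The available comparison results give the sign of the effect. Common shocks lower the investment, both in the Bayesian model of \cite{BL} with finitely many claim size distributions and in the factor model of Ceci et al.\ \cite{CCC}. It is also known that long horizons amplify unlikely scenarios. The closest result on optimal strategies is due to B\"auerle and Grether \cite{BG}: an investor with power utility and finitely many possible positive drifts acts, at a fixed date and for $T\to\infty$, as if an extreme drift were true. Related effects appear in asset pricing \cite{CJL,LS}, in the control of growth processes \cite{St} and, through uncertain tails, in Weitzman's dismal theorem \cite{We}. Dirichlet process priors have been used in discrete-time dynamic programming \cite{CM} and in static robust optimization \cite{BH}. We are not aware of a result which identifies the optimal dynamic strategy under such a prior.

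The first contribution of this paper is such a result for long horizons. We keep the dynamics of \cite{BL}, with exponential utility, known claim intensity $\lambda$ and zero interest rate, and let the whole claim size distribution be unknown. We consider the date $t=sT$ with $0<s<1$, when about $\lambda sT$ claims from a true distribution $F_0$ have been observed. For the priors which we call \emph{rich}, the optimal action converges almost surely to the solution of a convex program in three variables (Theorem~\ref{th:main}). Dirichlet and logistic Gaussian process priors are rich under the support and moment conditions of Proposition~\ref{pr:rich}. The program contains a stress test, namely a constraint on the worst conceivable event, whether or not this event can occur under $F_0$. If claims are not bounded a priori, the limit prescribes full reinsurance at any price.

The second contribution answers the question above (Theorem~\ref{th:disc}). Let $\mu>0$ and $\sigma$ be the drift and volatility of the stock, $\alpha$ the risk aversion, $Z$ the relative crash size and $\bar y\le\infty$ the largest possible claim. If the prior is rich and $F_0$ has no mass at $\bar y$, the optimal investment satisfies
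\begin{equation}\label{eq:intro}
\lim_{L\uparrow\bar y}\ \lim_{T\to\infty}\xi^\star_{sT}<\frac{\mu}{\alpha\sigma^2}
\qquad\text{for }0<s<s_0:=1-\frac1{\E e^{\mu Z/\sigma^2}} .
\end{equation}
For $L=\bar y$ it equals $\mu/(\alpha\sigma^2)$ at all times. The fraction $s_0$ does not depend on the prior, on $F_0$, on the risk aversion or on the price of reinsurance. For $\bar y=\infty$ it is exact, and as $\lambda\to\infty$ the limiting investment $\xi$ before time $s_0T$ is determined by
\[
\E e^{\alpha\xi Z}=\frac{T}{T-t}.
\]
Thus an expected utility maximizer caps the crash exposure without reference to the crash probability. In the worst-case approach of Korn and Wilmott \cite{KW}, behavior of this kind is built into the criterion.

We also determine when the effect occurs for unbounded claims. It disappears as $L\to\infty$ if the horizon is fixed. For finitely many candidate distributions, as in \cite{BL}, it disappears uniformly in the horizon. Theorem~\ref{th:fade} gives an exact criterion for the initial investment, valid for all priors under which the crash probability ranges over an interval. For Dirichlet priors, Theorem~\ref{th:crit} locates the transition when $L$ and $T$ grow together.

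Several ideas are borrowed. Acting on the model which maximizes likelihood times future cost is Whittle's risk-sensitive certainty equivalence principle \cite{Wh}. The large deviation principle for Dirichlet posteriors is due to Ganesh and O'Connell \cite{GO}. Its rate function leads to the relative entropy problems known from bandit theory \cite{HT} and from data-driven optimization \cite{VEK}. Our comparison strategy uses regularization techniques from online learning \cite{CL}. These tools describe values up to factors $e^{o(T)}$, which by itself says nothing about the action at a given date. The step from values to actions rests on Lemmas~\ref{le:q} and~\ref{le:dist}. They hold for every prior and need no likelihood ratios, which do not exist in the Dirichlet model.

Section~\ref{sec:model} introduces the model and Section~\ref{sec:learn} the priors. Section~\ref{sec:sol} solves the control problem and states the limit theorem. Section~\ref{sec:comp} compares the solution with the independent case and gives numerical values. The longer proofs are collected in the appendix.

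\section{The Investment and Reinsurance Model}\label{sec:model}

\subsection{The claim process}
Claims arrive at the jump times $(T_n)$ of a Poisson process $N$ with intensity $\lambda>0$. Their sizes $(Y_n)$ lie in $\Y:=(0,\bar y]\cap\R$, where $\bar y\in(0,\infty]$. Under $\PP_F$ they are i.i.d.\ with distribution $F$ and independent of $N$. The insurer has a \emph{prior} $\Pi$, a Borel probability measure on the set of distributions on $\Y$ with the weak topology. We write $\PP_\Pi:=\int\PP_F\,\Pi(dF)$, $S_t:=\sum_{n\le N_t}Y_n$ and $\overline F(y):=F(\Y\cap(y,\infty))$.

\subsection{The financial market}
The bond price is constant. The stock price satisfies
\[
dP_t=P_{t-}\Big(\mu\,dt+\sigma\,dW_t-\int z\one_{\{y>L\}}\Psi(dt,d(y,z))\Big),
\]
where $\mu,\sigma>0$, $L\in(0,\bar y]$ and $\Psi$ is the marked point process $(T_n,(Y_n,Z_n))$. The $Z_n$ are i.i.d.\ with a known distribution $Q$ on $(0,1)$. The Brownian motion $W$, the sequence $(Z_n)$ and the claims are independent. The case $L=\bar y$ is that of independent financial and insurance risks. The insurer observes the filtration $(\mathcal G_t)$ generated by $W$ and $\Psi$.

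\subsection{The strategies}
A \emph{strategy} consists of the amount $\xi_t\in\R$ held in the stock and the retention level $b_t\in[0,1]$. Both are bounded predictable functionals of the observed path, so a strategy can be used under every $\PP_F$. The premium rate is $\kappa$, and reinsurance costs $p(1-b)$ per unit of time, where $p>0$. The surplus follows
\[
dX_t=\big(\mu\xi_t+\kappa-p(1-b_t)\big)dt+\sigma\xi_t\,dW_t-\int\big(b_ty+\xi_tz\one_{\{y>L\}}\big)\Psi(dt,d(y,z)).
\]

\subsection{The optimization problem}
The insurer maximizes $\E_\Pi[-e^{-\alpha X_T}]$ with $\alpha>0$. We use the scaled action
\[
u=(a,\beta):=(\alpha\xi,\alpha b)\in\R\times[0,\alpha].
\]
Up to a deterministic term, $-\alpha X_t$ equals
\[
\ell^u_t:=-\int_0^t(\mu a_r+p\beta_r)\,dr-\sigma\int_0^ta_r\,dW_r+\sum_{n\le N_t}\big(\beta_{T_n}Y_n+a_{T_n}Z_n\one_{\{Y_n>L\}}\big),
\]
which is linear in $u$. With remaining time $\tau$, the problem is therefore
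\begin{equation}\label{P}\tag{P}
g(\tau,\Pi):=\inf_u\int\E_F\big[e^{\ell^u_\tau}\big]\,\Pi(dF).
\end{equation}
We use the same formula for finite measures $\Pi$. Put $a_M:=\mu/\sigma^2$ and
\[
m(a):=\E e^{aZ_1},\qquad k_1(a):=\tfrac12\sigma^2a^2-\mu a,\qquad k(u):=k_1(a)-p\beta,\qquad k_0:=-\min k .
\]
For a finite measure $\nu\neq0$ on $\Y$ let
\[
\varphi_u(y):=e^{\beta y}m(a)^{\one_{\{y>L\}}},\qquad h(u,\nu):=k(u)-\lambda+\lambda\int\varphi_u\,d\nu .
\]
A constant strategy $u$ gives $\E_Fe^{\ell^u_\tau}=e^{\tau h(u,F)}$. The function $h(\cdot,\nu)$ is lower semicontinuous, coercive, finite for $\beta=0$ and strictly convex where it is finite. Hence it has a unique minimizer $u_\nu$. By monotone convergence its infimum may be taken over rational $(a,\beta/\alpha)$. We set
\[
\rho(F):=\min_uh(u,F),\qquad I_0:=\{a:k_1(a)\le\lambda+p\alpha\},\qquad U:=I_0\times[0,\alpha].
\]
Since $h(0,F)=0$, every distribution $F$ satisfies
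\begin{equation}\label{eq:basic}
-k_0-\lambda\le\rho(F)\le0,\qquad u_F\in U,\qquad\lambda\int\varphi_{u_F}\,dF\le\lambda+k_0 .
\end{equation}

\section{A Model with Nonparametric Learning}\label{sec:learn}

\subsection{Filtering}
Let $F_\Pi:=\int F\,\Pi(dF)$ be the predictive distribution. The posterior $\Pi^y$ after a claim $y$ is defined by
\begin{equation}\label{eq:bayes}
\Pi(dF)\,F(dy)=F_\Pi(dy)\,\Pi^y(dF),
\end{equation}
and it can be chosen Borel in $(\Pi,y)$ \cite[Prop.~7.27]{BS}. We fix a version $\Pi_n$ of the posterior given $Y_1,\dots,Y_n$. Under $\PP_\Pi$ we have $\Pi_{n+1}=\Pi_n^{Y_{n+1}}$ almost surely, and $\Psi$ has the intensity kernel $\lambda F_{\Pi_{N_{t-}}}(dy)Q(dz)$.

\subsection{Rich priors}
A \emph{partition} is given by points $0=y_0<\dots<y_d=\bar y$ and has the cells $A_i:=(y_{i-1},y_i]\cap\Y$. Write $x(F):=(F(A_1),\dots,F(A_d))$. For the true distribution $F_0$ put $x^0:=x(F_0)$ and
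\[
I(x):=\sum_{i:\,x_i^0>0}x^0_i\log(x^0_i/x_i).
\]

\begin{definition}
The prior $\Pi$ is \emph{rich at $F_0$} if the following conditions hold.
\begin{enumerate}
\item[(R1)] For every partition, $\PP_{F_0}$-a.s., the laws of $x(F)$ under $\Pi_n$ satisfy the large deviation principle on the simplex with speed $n$ and rate function $I$.
\item[(R2)] For every $z>0$, $\PP_{F_0}$-a.s., $n^{-1}\log\int e^{zy}F_{\Pi_n}(dy)\to0$.
\end{enumerate}
\end{definition}

By (R1), the posterior concentrates exponentially fast at the true cell probabilities, and it rules out no others faster than the data require. Condition (R2) is automatic if $\bar y<\infty$. It plays the role of the assumption in \cite{BL} that all exponential moments are finite.

\begin{proposition}\label{pr:rich}
The prior is rich at $F_0$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\Pi$ is a Dirichlet process \cite{Fe} with finite base measure $H$, and $\Pi_n$ is the Dirichlet process with base measure $H+\sum_{i\le n}\delta_{Y_i}$. The measure $H$ charges every nondegenerate interval in $\Y$ and has all exponential moments, and $F_0$ has a finite mean.
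\item[(b)] Under $\Pi$, the density of $F$ is proportional to $e^{\Xi}f_1$, and $\Pi_n$ is given by Bayes' formula. Here $f_1>0$ is a density on $\Y$ with all exponential moments, and $\Xi$ is a Gaussian element of $C[0,\bar y]$ with full support, where $[0,\infty]$ is the compactified half-line. The distribution $F_0$ has a density $f_0$ with $f_0/f_1$ bounded.
\end{enumerate}
\end{proposition}

The proof is in the appendix.

\section{The Solution}\label{sec:sol}

\subsection{The HJB equation}
Define the \emph{effective claim measure}
\[
\tilde F_{\tau,\Pi}(dy):=\frac{g(\tau,\Pi^y)}{g(\tau,\Pi)}F_\Pi(dy),
\]
and let $u^\star(\tau,\Pi)$ be the minimizer of $h(\cdot,\tilde F_{\tau,\Pi})$. The following verification result is proved in the appendix.

\begin{proposition}\label{pr:hjb}
Let $\Pi$ be any prior. Then $e^{-(k_0+\lambda)\tau}\le g(\tau,\Pi)\le1$, the function $g$ is continuously differentiable in $\tau$, and
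\begin{equation}\label{eq:hjb}
\partial_\tau\log g(\tau,\Pi)=\min_uh(u,\tilde F_{\tau,\Pi}).
\end{equation}
The strategy $u^\star_t=(a_t^\star,\beta_t^\star):=u^\star(T-t,\Pi_{N_{t-}})$ is optimal for the horizon $T$. It is unique up to $dt\otimes\PP_\Pi$-null sets. Moreover, for $\delta\ge0$,
\begin{equation}\label{eq:info}
g(\tau+\delta,\Pi)\ge g(\tau,e^{\delta\rho}\Pi),\qquad g(\tau,\Pi)\ge\int e^{\tau\rho}\,d\Pi .
\end{equation}
\end{proposition}

\subsection{From values to actions}
Fix $(\tau,\Pi)$ and abbreviate $\tilde F:=\tilde F_{\tau,\Pi}$. Let $J(F):=\E_F\exp(\ell_\tau^{u^\star})$ be the cost under $F$ of the strategy which is optimal for $(\tau,\Pi)$. We call the probability measure
\[
q(dF):=\frac{J(F)}{g(\tau,\Pi)}\,\Pi(dF)
\]
the \emph{cost-weighted prior}.

\begin{lemma}\label{le:q}
For every prior and every $\tau\ge0$:
\begin{enumerate}
\item[(a)] $\tilde F\le F_q$ as measures.
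\item[(b)] $\int f\,dq\le\log g(\tau,e^f\Pi)-\log g(\tau,\Pi)$ for all bounded Borel functions $f$.
\item[(c)] $\min_uh(u,\tilde F)\ge\int\rho\,dq$.
\end{enumerate}
\end{lemma}

\begin{proof}
The strategy behind $J$ is admissible for every finite measure $\Pi'$. Hence
\begin{equation}\label{eq:tangent}
g(\tau,\Pi')\le\int J\,d\Pi' .
\end{equation}
Take $\Pi'=\Pi^y$ and integrate over a Borel set $A$. By \eqref{eq:bayes},
\[
\int_Ag(\tau,\Pi^y)F_\Pi(dy)\le\int J(F)F(A)\,\Pi(dF),
\]
which is (a).

The set of strategies is convex and $\ell^u_\tau$ is linear in $u$. By H\"older's inequality, $\Phi(t):=\log g(\tau,e^{tf}\Pi)$ is therefore convex. Together with \eqref{eq:tangent} this gives, for $t>0$,
\[
\Phi(1)-\Phi(0)\ge\frac{\Phi(0)-\Phi(-t)}t\ge-\frac1t\log\int e^{-tf}\,dq .
\]
Letting $t\downarrow0$ proves (b).

By \eqref{eq:info} and (b), $\log g(\tau+\delta,\Pi)-\log g(\tau,\Pi)\ge\delta\int\rho\,dq$. Now (c) follows from \eqref{eq:hjb}.
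\end{proof}

The \emph{regret} of an action $u$ under $F$ is $D_u(F):=h(u,F)-\rho(F)\ge0$.

\begin{lemma}\label{le:dist}
Let $u\in U$ satisfy $\varphi_u\le B<\infty$ on $\Y$. Then
\[
|u^\star(\tau,\Pi)-u|^2\le C\int D_u\,dq ,
\]
where $C$ depends on $B$ but not on $\tau$, $\Pi$ or $L$.
\end{lemma}

\begin{proof}
Write $u^\star=(a^\star,\beta^\star)$, $\tilde h:=h(\cdot,\tilde F)$ and $\eta:=\int D_u\,dq$. By \eqref{eq:basic}, $\eta$ is bounded by a constant. Lemma~\ref{le:q}(a) gives $\tilde h(u)\le\int h(u,F)\,q(dF)$, so Lemma~\ref{le:q}(c) yields $\tilde h(u)-\tilde h(u^\star)\le\eta$. For the midpoint $v:=(u+u^\star)/2$ we have $\tilde h(u^\star)\le\tilde h(v)\le\tilde h(u)$.

Put $e_u(y,z):=\exp\big((\beta y+az\one_{\{y>L\}})/2\big)$, so that $e_v^2=e_ue_{u^\star}$. The second difference of $\tilde h$ satisfies
\[
\frac{\sigma^2}4(a^\star-a)^2+\lambda\iint(e_{u^\star}-e_u)^2\,d\tilde F\,dQ=\tilde h(u)+\tilde h(u^\star)-2\tilde h(v)\le\eta .
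\]
This bounds $|a^\star-a|$. The first difference is
\[
\tilde h(v)-\tilde h(u)=k_1\Big(\frac{a+a^\star}2\Big)-k_1(a)-\frac p2(\beta^\star-\beta)+\lambda\iint e_u(e_{u^\star}-e_u)\,d\tilde F\,dQ .
\]
Its modulus is at most $\eta$. Since $\tilde F(\Y)\le1$, the Cauchy--Schwarz inequality bounds the modulus of the last term by $\sqrt{\lambda B\eta}$. Hence $p|\beta^\star-\beta|\le C\sqrt\eta$.
\end{proof}

The measure $q$ is not explicit. The next result replaces it by the explicit measure $e^{\tau\rho}\Pi$. Its proof is in the appendix.

\begin{proposition}\label{pr:crit}
Consider a sequence of triples $(\tau,\Pi,L)$ with $\tau\to\infty$. Let $u\in U$ be fixed, with $\varphi_u$ bounded uniformly along the sequence. Suppose that $\tau^{-1}\log\int e^{zy}F_\Pi(dy)\to0$ for every $z>0$, and that
\begin{equation}\label{eq:conc}
\limsup\frac1\tau\log\frac{\int_{\{D_u>\eta\}}e^{\tau\rho}\,d\Pi}{\int e^{\tau\rho}\,d\Pi}<0\qquad\text{for every }\eta>0 .
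\end{equation}
Then $u^\star(\tau,\Pi)\to u$.
\end{proposition}

\subsection{Candidate for the limit strategy}
Fix $s\in(0,1)$. For a Borel function $\varphi\ge0$ on $\Y$ and $B\ge\sup\varphi$ put
\[
G_\varphi(c):=c-s-s\int\log\frac{c-(1-s)\varphi(y)}{s}\,F_0(dy),\qquad
\Lambda(\varphi,B):=\inf_{c\ge(1-s)B}G_\varphi(c).
\]
We set $\Lambda(\varphi,\infty):=\infty$ and $\Lambda(\varphi):=\Lambda(\varphi,\sup_\Y\varphi)$. The map $\varphi\mapsto\Lambda(\varphi)$ is monotone, and adding a constant $r$ to $\varphi$ adds $(1-s)r$ to $\Lambda(\varphi)$. Hence it is Lipschitz in the supremum norm. Also
\begin{equation}\label{eq:Glow}
G_\varphi(c)\ge c-s-s\log(c/s)\ge0 .
\end{equation}
With the convention $0\cdot\infty=0$, define
\begin{align*}
\Gamma_{s,L}(u)&:=(1-s)(k(u)-\lambda)+\lambda\Lambda(\varphi_u),\\
\Gamma_{s}(u)&:=(1-s)(k(u)-\lambda)+\lambda\Lambda\big(y\mapsto e^{\beta y},\ e^{\beta\bar y}\max\{1,m(a)\}\big).
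\end{align*}
The first function will describe the threshold $L$ and the second the limit $L\uparrow\bar y$. The constraint on $c$ is the stress test mentioned in the introduction. It refers to all of $\Y$, and not just to the support of $F_0$. In $\Gamma_s$ the crash has disappeared from the integral but remains in the constraint.

\begin{lemma}\label{le:unique}
The functions $\Gamma_{s,L}$ and $\Gamma_s$ have unique minimizers $u_{s,L}$ and $u_s=(a_s,\beta_s)$. Both lie in $U$, and both have $\beta=0$ if $\bar y=\infty$.
\end{lemma}

\begin{proof}
In both cases we minimize a convex function of $(c,u)$ over a closed convex set. For $\bar y=\infty$ this set lies in $\{\beta=0\}$. The function is lower semicontinuous by Fatou's lemma and coercive by \eqref{eq:Glow}, so a minimizer exists. Two minimizers have the same $a$ because $k_1$ is strictly convex. They then have the same $\beta$ because $\beta\mapsto e^{\beta y}$ is strictly convex for $y>0$. The value at $u=0$ is $0$. Hence \eqref{eq:Glow} gives $k(u)\le\lambda$ at the minimizer.
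\end{proof}

\subsection{The limit theorem}
We can now state the solution for long horizons. The proof is in the appendix.

\begin{theorem}\label{th:main}
Let $\Pi$ be rich at $F_0$ and let $L\in(0,\bar y]$. Then $\PP_{F_0}$-a.s., for all $s\in(0,1)$,
\[
\lim_{T\to\infty}u^\star_{sT}=u_{s,L},\qquad
\lim_{T\to\infty}\frac1T\log g\big((1-s)T,\Pi_{N_{sT-}}\big)=\Gamma_{s,L}(u_{s,L}).
\]
\end{theorem}

\section{Comparison Results}\label{sec:comp}

The first order condition for the investment, with $(a,\beta)=u^\star(\tau,\Pi)$, reads
\begin{equation}\label{eq:foc}
\sigma^2a+\lambda m'(a)\int_{\{y>L\}}e^{\beta y}\,\tilde F(dy)=\mu .
\end{equation}
Thus $a^\star_t\le a_M$, as in \cite{BL}. In the independent case $L=\bar y$ we have $a_t^\star=a_M$ for every prior.

For $w\in[0,1]$ let
\[
\rho_0(w):=\min_a\big\{k_1(a)+\lambda w(m(a)-1)\big\}.
\]
The minimizer $a(w)$ solves $\sigma^2a+\lambda wm'(a)=\mu$. It is continuous and strictly decreasing, with $a(0)=a_M$. The function $\rho_0$ is concave, and $\rho_0'(w)=\lambda(m(a(w))-1)$. If $w=\overline F(L)$ and $L<\infty$, then $h((a,\beta),F)-h((a,0),F)\ge\beta(\lambda wLm(a)-p)$. With \eqref{eq:basic} this gives
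\begin{equation}\label{eq:rho0}
\rho(F)\le\rho_0(w),\qquad\text{with equality if }\ \lambda wL\min_{I_0}m\ge p .
\end{equation}

\subsection{Cases in which the dependence fades out}
Let $\bar y=\infty$, let $w_L$ be the essential supremum of $\overline F(L)$ under $\Pi$, and put $w_\infty:=\lim_{L\to\infty}w_L$.

\begin{theorem}\label{th:fade}
Let $\bar y=\infty$ and let $\Pi$ be any prior.
\begin{enumerate}
\item[(a)] For every $L<\infty$, $\PP_\Pi$-a.s., for all $t\le T$,
\[
\min\Big\{a(w_L),\,a_M-\frac p{\sigma^2L}\Big\}\le a^\star_t\le a_M .
\]
\item[(b)] For fixed $T$, $\sup_{t\le T}|a^\star_t-a_M|\to0$ almost surely as $L\to\infty$.
\item[(c)] Suppose that for every $L$ the support of the law of $\overline F(L)$ under $\Pi$ is an interval. Then
\[
\lim_{L\to\infty}\ \inf_{T>0}\ (a^\star_0)^+=a(w_\infty)^+ .
\]
In particular, $a_0^\star\to a_M$ uniformly in $T$ if and only if $w_\infty=0$.
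\end{enumerate}
\end{theorem}

\begin{proof}
Let $(a,\beta)$ be the optimal action and $\tilde w:=\tilde F((L,\infty))$. By \eqref{eq:foc}, $a\le a(\tilde w)$, with equality if $\beta=0$. If $\beta>0$, the left derivative of $h(\cdot,\tilde F)$ in $\beta$ is nonpositive, that is, $\lambda\int y\varphi_{(a,\beta)}\,d\tilde F\le p$. Since $m'\le m$, \eqref{eq:foc} then gives $\sigma^2(a_M-a)\le p/L$.

Lemma~\ref{le:q}(a), applied to the posterior, yields $\tilde w\le w_L$ almost surely. This proves (a). Part (b) follows from $\tilde w\le e^{(k_0+\lambda)T}\max_{n\le N_T}F_{\Pi_n}((L,\infty))$.

In (c), the lower bound and the case $w_\infty=0$ follow from (a). Otherwise choose $0<w'<w''<w_\infty$ with $a(w'')>0$. Then $\rho_0$ is strictly increasing on $[0,w'']$. For large $L$ the mean of $\overline F(L)$ is below $w''$, so $w''$ lies in the support of its law. Hence \eqref{eq:info} and \eqref{eq:rho0} give, for large $L$,
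\[
\liminf_{\tau\to\infty}\tau^{-1}\log g(\tau,\Pi)\ge\rho_0(w'').
\]
Suppose that $a_0^\star\ge a(w')$ for all horizons. Then $\tilde w\le w'$ for all $\tau$. Taking $\beta=0$ in \eqref{eq:hjb} and using $\tilde F(\Y)\le1$, we get $\partial_\tau\log g\le\rho_0(\tilde w)\le\rho_0(w')$, a contradiction. Thus $\inf_Ta_0^\star\le a(w')$ for large $L$. Finally, $w'$ can be chosen with $a(w')$ arbitrarily close to $a(w_\infty)^+$.
\end{proof}

A prior on finitely many distributions has $w_\infty=0$. By (a), the effect found in \cite{BL} then vanishes as $L\to\infty$, uniformly in the horizon.

\subsection{Case of a rich prior}
Theorem~\ref{th:fade}(c) concerns an insurer who has seen no data. The main statement of this section shows that, under a rich prior, a number of observations proportional to $T$ does not remove the effect. Recall that $s_0=1-1/m(a_M)\in(0,1)$.

\begin{theorem}\label{th:disc}
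Let $\Pi$ be rich at $F_0$ and let $s\in(0,1)$. If $\bar y<\infty$, assume $F_0(\{\bar y\})=0$.
\begin{enumerate}
\item[(a)] With the inner limit taken $\PP_{F_0}$-a.s., $\lim_{L\uparrow\bar y}\lim_{T\to\infty}u^\star_{sT}=u_s$.
\item[(b)] If $s<s_0$, then $a_s<a_M$.
\item[(c)] Let $\bar y=\infty$. Then $\beta_s=0$, and $a_s=a_M$ for $s\ge s_0$. For $s<s_0$ we have $a_s=a(w_s^*)$, where $w_s^*\in(0,1)$ is the unique solution of
\begin{equation}\label{eq:ws}
(1-w)\big(m(a(w))-1\big)=\frac s{1-s}.
\end{equation}
If $s<s_0$ and $\lambda\E Z_1>\mu$, then
\begin{equation}\label{eq:cap}
\frac1{1-s}<m(a_s)\le1+\frac s{1-s}\Big(1-\frac\mu{\lambda\E Z_1}\Big)^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $U':=U$ if $\bar y<\infty$ and $U':=I_0\times\{0\}$ otherwise. Fix $u\in U'$ and put $\varphi(y):=e^{\beta y}$ and $B:=e^{\beta\bar y}\max\{1,m(a)\}$. Then $B_L:=\sup\varphi_u\le B$, and $B_L\to B$ as $L\uparrow\bar y$. Every $G$ satisfies $G(c+r)\le G(c)+r$ for $r\ge0$. Hence, for $\eta>0$,
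\[
0\le\Lambda(\varphi_u,B+\eta)-\Lambda(\varphi_u)\le B+\eta-B_L,\qquad
0\le\Lambda(\varphi,B+\eta)-\Lambda(\varphi,B)\le\eta .
\]
For $c\ge(1-s)(B+\eta)$ we have $|G_{\varphi_u}(c)-G_\varphi(c)|\le\overline F_0(L)\log(1+B/\eta)$, which tends to $0$. Thus $\Gamma_{s,L}(u)\to\Gamma_s(u)$. The functions $\Gamma_{s,L}$ are uniformly Lipschitz on the compact set $U'$, so the convergence is uniform there. Lemma~\ref{le:unique} gives $u_{s,L}\to u_s$, and Theorem~\ref{th:main} completes the proof of (a).

(b) Let $\varphi(y):=e^{\beta_sy}$ and $B_0:=e^{\beta_s\bar y}\ge1$. If $m(a)>1/(1-s)$ and $c\ge(1-s)B_0m(a)$, then
\[
G_\varphi'(c)\ge1-\frac s{c-(1-s)B_0}\ge1-\frac s{(1-s)(m(a)-1)}>0 .
\]
For such $a$ the constraint on $c$ is therefore binding, and
\begin{equation}\label{eq:dGamma}
\partial_a\Gamma_s(a,\beta_s)=(1-s)\Big(k_1'(a)+\lambda B_0m'(a)\,G_\varphi'\big((1-s)B_0m(a)\big)\Big).
\end{equation}
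If $s<s_0$, this applies to every $a\ge a_M$ and the derivative is strictly positive there. Hence $a_s<a_M$.

(c) Now $\varphi=1$ and $B_0=1$, and $G_1$ has its unconstrained minimum at $c=1$. Thus $\Gamma_s(a,0)\ge(1-s)k_1(a)$, with equality if $m(a)\le1/(1-s)$. This settles $s\ge s_0$.

For $s<s_0$, the right derivative of $\Gamma_s(\cdot,0)$ is negative at the point where $m(a)=1/(1-s)$. So $m(a_s)>1/(1-s)$, and \eqref{eq:dGamma} vanishes at $a_s$. This says that $a_s=a(w)$ for
\[
w=1-\frac s{(1-s)(m(a_s)-1)}\in(0,1),
\]
which is \eqref{eq:ws}. The left side of \eqref{eq:ws} is strictly decreasing where it is positive, which gives uniqueness. Finally, $a_s>0$ implies $\lambda w_s^*m'(0)\le\mu$, and \eqref{eq:cap} follows.
\end{proof}

Parts (a) and (b) give \eqref{eq:intro}. If $\bar y=\infty$ and $\overline F_0(L)=0$ for a finite $L$, then $\Gamma_{s,L}=\Gamma_s$. In this case no crash ever occurs. Yet for $s<s_0$ the insurer invests as if each claim caused one with probability $w_s^*$.

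The reason is the factor $g(\tau,\Pi^y)/g(\tau,\Pi)$ in the effective claim measure. A catastrophe would also be bad news about the whole remaining period, and the stock loses value exactly when this news arrives.

\subsection{The critical horizon}
By Theorems~\ref{th:fade}(b) and~\ref{th:disc}, the limits in $L$ and $T$ do not commute. We now let both grow together. Put $w_s^*:=0$ for $s\ge s_0$, and
\[
\Theta(w):=(1-s)\rho_0(w)+s\lambda\log(1-w),\qquad\Delta(s):=\max_{[0,1]}\Theta-\Theta(0).
\]
The function $\Theta$ is strictly concave, and $\Theta'(w)=0$ is equation \eqref{eq:ws}. Hence its maximizer is $w_s^*$, and $\Delta(s)>0$ exactly when $s<s_0$.

\begin{theorem}\label{th:crit}
Let $\bar y=\infty$, let $\Pi$ and $F_0$ be as in Proposition~\ref{pr:rich}(a), and let $s\in(0,1)$. Let the finite thresholds $L=L_T\to\infty$ satisfy
\[
T\,\overline F_0(L_T)\to0,\qquad\frac1T\log\frac1{\eps_T}\to\gamma\in[0,\infty],\quad\text{where }\eps_T:=H((L_T,\infty)).
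\]
Then, in $\PP_{F_0}$-probability,
\[
u^\star_{sT}\to\begin{cases}(a_s,0)&\text{if }\gamma<\Delta(s),\\(a_M,0)&\text{if }\gamma>\Delta(s).\end{cases}
\]
\end{theorem}

The proof is in the appendix. For $s<s_0$ the critical horizon is thus $\log(1/\eps_T)/\Delta(s)$ to first order. The function $\Delta$ is continuous and strictly decreasing on $(0,s_0]$. If $0<\gamma<\Delta(0+)$, the limiting investment therefore jumps up to the Merton amount at the deterministic fraction $\Delta^{-1}(\gamma)$ of the horizon.

\subsection{Numerical results}
We take the parameters of \cite{BL}: $\mu=0.3$, $\sigma=0.4$, $\alpha=0.05$, $\lambda=10$ and $Z_1$ uniform on $(0,1)$. Then $m(a)=(e^a-1)/a$, the Merton amount is $37.5$ and $s_0\approx0.66$. For $\bar y=\infty$, equation \eqref{eq:ws} gives the following rounded limit values.

\begin{center}
\begin{tabular}{l|cccc}
elapsed fraction $s$&$0.1$&$0.25$&$0.5$&$\ge s_0$\\\hline
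investment $a_s/\alpha$&$4.3$&$11.3$&$25.3$&$37.5$\\
implied crash probability $w_s^*$&$0.046$&$0.029$&$0.008$&$0$\\
critical rate $\Delta(s)$&$0.199$&$0.104$&$0.015$&$0$
\end{tabular}
\end{center}

In the limit of vanishing dependence, after a quarter of a long horizon, the insurer still holds less than a third of the amount which is optimal under independence.

\section{Appendix}

\subsection{Two standard results}
We use Varadhan's lemma \cite[Thm.~4.3.1]{DZ} in the following form. If probability measures $\nu_n$ on the simplex satisfy the large deviation principle with speed $n$ and rate function $I$, then $n^{-1}\log\int e^{nf}d\nu_n\to\max(f-I)$ for every continuous $f$.

We also use Sion's theorem \cite{Si}. If a continuous real function on the product of a compact convex set and a convex set is convex in the first variable and concave in the second, then $\min\sup=\sup\min$.

\subsection{Auxiliary results}
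The first lemma provides one strategy which is almost optimal under all $F$ at once, apart from a tail term.

\begin{lemma}\label{le:univ}
There is a constant $C$, independent of $L$, with the following property. For all $\eps\in(0,1)$ and $\tau\ge\eps^{-2}$ there is a strategy $\hat u$ such that, for every $F$,
\[
\E_F\exp(\ell^{\hat u}_\tau)\le e^{\tau\rho(F)+C\eps\tau}+e^{C\tau}\int_{\{y>\eps^2\tau\}}e^{\alpha y}F(dy).
\]
\end{lemma}

\begin{proof}
Let $R_t:=S_t-pt$ and let $K_t$ count the claims above $L$. Let $Y^*$ be the largest claim in $[0,\tau]$, with $Y^*=0$ if there is none. If a strategy depends only on the claims, integrating out $W$ and $(Z_n)$ gives $\E_Fe^{\ell^u_\tau}=\E_Fe^{\bar\ell(u)}$, where
\[
\bar\ell(u):=\int_0^\tau k_1(a_t)\,dt+\int_0^\tau\log m(a_t)\,dK_t+\int_0^\tau\beta_t\,dR_t .
\]
Put $d:=\eps\tau$.

\emph{Investment.} Let $V(t,K):=\min_{a\in I_0}\{(t+d)k_1(a)+K\log m(a)\}$, and let $\hat a_t$ be the minimizer at $(t,K_{t-})$. Between jumps, $\partial_tV=k_1(\hat a_t)$. The minimized function is strongly convex with modulus $\sigma^2d$, and $\log m$ is $1$-Lipschitz. Hence
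\begin{align*}
V(t,K_{t-}+1)-V(t,K_{t-})&\ge\log m(\hat a_t)+\min_{r\in\R}\big\{\tfrac12\sigma^2d\,r^2-|r|\big\}\\
&=\log m(\hat a_t)-\frac1{2\sigma^2d}.
\end{align*}
Summing the increments of $V$ and using $1/d\le\eps$, we get for every $a\in I_0$
\begin{equation}\label{eq:rega}
\int_0^\tau k_1(\hat a_t)\,dt+\int_0^\tau\log m(\hat a_t)\,dK_t\le\tau k_1(a)+K_\tau\log m(a)+C\eps(\tau+N_\tau).
\end{equation}

\emph{Retention.} Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{1,r^-/d\}$, and let $\hat\beta_t:=\alpha\psi'(R_{t-})$. Then $\psi(r)\le\min\{r,0\}+d/2$, and $\psi'$ is $(1/d)$-Lipschitz. Only claims with $R_{T_n-}<0$ are partly retained or change $\psi(R)$. Before the last of them in $[0,\tau]$ we have $S<p\tau$, so their sum is at most $p\tau+Y^*$. Taylor's formula at these claims gives
\[
\int_0^\tau\psi'(R_{t-})\,dR_t\le\psi(R_\tau)+\frac{Y^*(p\tau+Y^*)}{2d}.
\]
On $\{Y^*\le\eps^2\tau\}$ we therefore have, for every $\beta\in[0,\alpha]$,
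\begin{equation}\label{eq:regb}
\int_0^\tau\hat\beta_t\,dR_t\le\beta R_\tau+C\eps\tau .
\end{equation}

Apply \eqref{eq:rega} and \eqref{eq:regb} with $(a,\beta)=u_F$. By \eqref{eq:basic},
\[
\E_F\big[e^{\bar\ell(\hat u)};Y^*\le\eps^2\tau\big]\le\exp\Big(\tau\Big(C\eps+k(u_F)-\lambda+\lambda e^{C\eps}\int\varphi_{u_F}dF\Big)\Big)\le e^{\tau\rho(F)+C'\eps\tau}.
\]
On every path, $\bar\ell(\hat u)\le C(\tau+N_\tau)+\alpha Y^*$. So the complementary event contributes at most
\[
e^{C\tau}\,\E\big[N_\tau e^{CN_\tau}\big]\int_{\{y>\eps^2\tau\}}e^{\alpha y}F(dy).
\]
Enlarging $C$ proves the claim.
\end{proof}

The next formula is a Lagrangian version of the duality used in \cite{HT,VEK}.

\begin{lemma}\label{le:dual}
If $\varphi$ has the constant value $\varphi_i\ge0$ on each cell $A_i$ of a partition, then
\[
\Lambda(\varphi)=\max_x\Big\{(1-s)\sum_ix_i\varphi_i-sI(x)\Big\}.
\]
\end{lemma}

\begin{proof}
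Let $c\ge(1-s)\max\varphi_i$ and $c_i:=c-(1-s)\varphi_i$. The term in braces equals $c-\sum_ic_ix_i-sI(x)$. Maximizing over each $x_i\ge0$ separately shows that it is at most $G_\varphi(c)$.

Now let $c$ minimize $G_\varphi$, and put $x_i:=sx^0_i/c_i$ on the cells with $x^0_i>0$. The unallocated mass is $G_\varphi'(c)\ge0$. If it is positive, then $c=(1-s)\max\varphi_i$, so some $c_j$ vanishes. Since $G_\varphi(c)<\infty$, we have $x_j^0=0$. Putting the unallocated mass on this cell gives equality.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{pr:rich}]
Fix a partition. Let $n_i$ count the claims among $Y_1,\dots,Y_n$ in $A_i$, and put $\pi_n(x):=\prod_{x_i^0>0}(x_i/x_i^0)^{n_i}$. Almost surely $n_i/n\to x_i^0$, and $n_i=0$ if $x_i^0=0$. Hence $n^{-1}\log\pi_n\to-I$ locally uniformly on the open simplex. Since $\log x_i\le0$, we also have, for every closed set $E$,
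\begin{equation}\label{eq:pin}
\limsup_{n}n^{-1}\log\max_E\pi_n\le-\min_EI .
\end{equation}
The function $I$ is continuous with values in $[0,\infty]$, so lower bounds are needed only near interior points.

(a) Under $\Pi_n$, the law of $x(F)$ has a density proportional to $\pi_n$ with respect to the Dirichlet distribution with parameters $H(A_i)>0$. The latter has full support, and (R1) follows; compare \cite{GO}. Further,
\[
1\le\int e^{zy}F_{\Pi_n}(dy)\le\int e^{zy}H(dy)+\exp\Big(z\max_{i\le n}Y_i\Big).
\]
The finite mean gives $\max_{i\le n}Y_i=o(n)$ almost surely, which proves (R2).

(b) Let $r_n(F):=\prod_{i\le n}f(Y_i)/f_0(Y_i)$, where $f$ is the density of $F$. The lower bound uses the argument of Schwartz \cite{Sc}. Fix an interior point $x$ and $\eta>0$. Let $f'$ give mass $x_i$ to $A_i$ and be proportional there to $f_0$, or to $f_1$ if $x^0_i=0$. For small $\eps>0$, the density $f'':=(1-\eps)f'+\eps f_1$ belongs to
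\[
\mathcal B:=\Big\{F:\ |x(F)-x|<\eta,\ \int\log(f_0/f)\,dF_0<I(x)+\eta\Big\}.
\]
The function $\log(f''/f_1)$ is bounded, so it is a bounded a.e.\ limit of elements of $C[0,\bar y]$. Both functionals in the definition of $\mathcal B$ are continuous under bounded a.e.\ convergence of the exponent. Since $\Xi$ has full support, $\Pi(\mathcal B)>0$. The law of large numbers, Fubini's theorem and Fatou's lemma give
\[
e^{n(I(x)+\eta)}\int_{\mathcal B}r_n\,d\Pi\to\infty\quad\text{a.s.}
\]

Given the cells which contain $Y_1,\dots,Y_n$, the conditional expectation of $r_n(F)$ is at most $\pi_n(x(F))$. By Markov's inequality and the Borel--Cantelli lemma, for every closed $E$, almost surely for large $n$,
\[
\int_{\{x(F)\in E\}}r_n\,d\Pi\le n^2\max_E\pi_n .
\]
Apply these bounds and \eqref{eq:pin} to a countable base of balls. They show that $\int r_n\,d\Pi=e^{o(n)}$ and, by compactness of the simplex, that (R1) holds.

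Finally, $f\le e^{2\|\Xi\|_\infty}f_1$, and $\E e^{2\|\Xi\|_\infty}<\infty$ because $\Xi$ is Gaussian. Hence $\int r_n(F)\int e^{zy}F(dy)\,\Pi(dF)$ is an integrable nonnegative supermartingale under $\PP_{F_0}$, and so it is almost surely bounded. Dividing by $\int r_n\,d\Pi$ gives (R2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:hjb}]
For bounded Borel functions $v$ on the space of priors with $\inf v>0$ define
\[
\mathcal Av(\Pi):=\inf_u\Big\{(k(u)-\lambda)v(\Pi)+\lambda\int\varphi_u(y)v(\Pi^y)F_\Pi(dy)\Big\}.
\]
This is a countable infimum, hence Borel. Let $0<c_1\le v\le c_2$. Comparison with $u=0$ shows that only those $u$ matter for which
\[
k(u)\le\lambda c_2/c_1,\qquad\lambda\int\varphi_u\,dF_\Pi\le(\lambda+k_0)c_2/c_1 .
\]
So $\mathcal A$ is Lipschitz in the supremum norm on $\{c_1\le v\le c_2\}$, and the equation $\partial_\tau v=\mathcal Av$, $v(0)=1$, has a unique local solution. We have
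\[
-(k_0+\lambda)v\le\mathcal Av\le\lambda(\sup v-v).
\]
Gronwall's lemma gives $e^{-(k_0+\lambda)\tau}\le v(\tau)\le1$, so the solution is global.

Define $\tilde F$ and $u^\star$ with $v$ in place of $g$. The minimizer $u^\star$ is bounded for $\tau\le T$, and it is Borel because its graph is Borel. For a strategy $u$ put $M_t:=e^{\ell^u_t}v(T-t,\Pi_{N_t})$. With $v_-:=v(T-t,\Pi_{N_{t-}})$, It\^o's formula under $\PP_\Pi$ reads
\[
\frac{dM_t}{M_{t-}}=\Big(k(u_t)-\frac{\partial_\tau v_-}{v_-}\Big)dt-\sigma a_t\,dW_t
+\int\Big(e^{\beta_ty+a_tz\one_{\{y>L\}}}\frac{v(T-t,\Pi^y_{N_{t-}})}{v_-}-1\Big)\Psi(dt,d(y,z)).
\]
Whenever the jumps can be compensated, the drift of $M$ is therefore
\begin{equation}\label{eq:drift}
M_{t-}\Big(h(u_t,\tilde F_t)-\min_uh(u,\tilde F_t)\Big)\ge0,\qquad\tilde F_t:=\tilde F_{T-t,\Pi_{N_{t-}}}.
\end{equation}
For $u^\star$ the compensator is finite and the drift vanishes. So $M$ is a nonnegative local martingale, and $\E_\Pi\exp(\ell_T^{u^\star})\le v(T,\Pi)$.

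Now let $u$ be any strategy with $\E_\Pi e^{\ell^u_T}<\infty$. Retained claims are nonnegative and $u$ is bounded, so
\[
\ell^u_T-\ell^u_t\ge-C(T+N_T-N_t)-\sigma\int_t^Ta_r\,dW_r .
\]
Jensen's inequality gives $M_t\le e^{\ell^u_t}\le C'\E_\Pi[e^{\ell^u_T}\mid\mathcal G_t]$. Thus $M$ is of class (D). In particular its jumps are locally integrable, and by \eqref{eq:drift} it is a submartingale. Hence $\E_\Pi e^{\ell^u_T}\ge v(T,\Pi)$, with equality only if the drift vanishes almost everywhere. This proves $g=v$, optimality and uniqueness.

For $\Pi=\delta_F$ we have $v(\tau,\delta_F)=e^{\tau\rho(F)}$. The submartingale property then gives $\E_Fe^{\ell^u_{\tau+\delta}}\ge e^{\delta\rho(F)}\E_Fe^{\ell^u_\tau}$, which is trivially true also when the left side is infinite. Integrating over $F$ proves \eqref{eq:info}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:crit}]
Let $\bar D$ be a uniform bound for $D_u$, and put $\mathcal Z:=\int e^{\tau\rho}d\Pi\ge e^{-(k_0+\lambda)\tau}$. Fix $\eta>0$. By \eqref{eq:conc} we can choose $\delta>0$ so small that the ratio in \eqref{eq:conc} is eventually below $e^{-\delta\bar D\tau}$. Then
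\[
\int e^{\tau\rho+\delta\tau D_u}\,d\Pi\le2e^{\delta\eta\tau}\mathcal Z .
\]
Insert the strategy of Lemma~\ref{le:univ} into \eqref{P}. For all $\eps\in(0,1)$ and $z>0$, and large $\tau$,
\[
g(\tau,e^{\delta\tau D_u}\Pi)\le2e^{(\delta\eta+C\eps)\tau}\mathcal Z+e^{(C+\delta\bar D-z\eps^2)\tau}\int e^{(\alpha+z)y}F_\Pi(dy).
\]
If $z$ is large enough, the last term is eventually below $\mathcal Z$. Also $g(\tau,\Pi)\ge\mathcal Z$ by \eqref{eq:info}. Lemma~\ref{le:q}(b) with $f=\delta\tau D_u$ now gives
\[
\limsup\int D_u\,dq\le\eta+C\eps/\delta .
\]
Let $\eps\downarrow0$ and then $\eta\downarrow0$, and apply Lemma~\ref{le:dist}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose nested partitions, indexed by $j$, which contain the point $L$ and whose points are dense in $\Y$. We work on the almost sure event on which $N_t/t\to\lambda$, (R2) holds for all $z$, and (R1) holds for these partitions. Write $\tau:=(1-s)T$, $n:=N_{sT-}$ and $\Gamma:=\Gamma_{s,L}$. Then $n/T\to s\lambda$.

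Let $\varphi^j_u$ be the step function which equals, on each cell of the $j$th partition, the infimum of $\varphi_u$ over that cell. Denote its values by $\varphi^j_{u,i}$ and put
\[
h^j(u,x):=k(u)-\lambda+\lambda\sum_ix_i\varphi^j_{u,i},\qquad
\Gamma^j(u):=(1-s)(k(u)-\lambda)+\lambda\Lambda(\varphi^j_u).
\]
The function $h^j$ is continuous, convex in $u$ and affine in $x$. By Lemma~\ref{le:dual},
\begin{equation}\label{eq:Gj}
\Gamma^j(u)=\max_x\big\{(1-s)h^j(u,x)-s\lambda I(x)\big\}.
\end{equation}
If $\bar y<\infty$ or $\beta=0$, then $\varphi^j_u\uparrow\varphi_u$ uniformly. Otherwise $\sup\varphi_u^j\to\infty$, and $\Gamma^j(u)\to\infty=\Gamma(u)$ by \eqref{eq:Glow}. In all cases the continuous functions $\Gamma^j$ increase to $\Gamma$. Since $U$ is compact,
\begin{equation}\label{eq:minGj}
\min_U\Gamma^j\uparrow\min_U\Gamma=\Gamma(u_{s,L}).
\end{equation}

\emph{Upper bound.} For $u=u_{s,L}$ the function $\varphi_u$ is bounded, and $h^j(u,x(F))\to h(u,F)$ uniformly in $F$. Varadhan's lemma and \eqref{eq:Gj} give
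\begin{equation}\label{eq:up}
\limsup_{T\to\infty}\frac1T\log\int e^{\tau h(u_{s,L},F)}\,\Pi_n(dF)\le\Gamma(u_{s,L}).
\end{equation}

\emph{Lower bound.} By \eqref{eq:basic}, $\rho(F)\ge\min_{u\in U}h^j(u,x(F))$, and the right side is continuous in $x(F)$. Apply Varadhan's lemma, and then Sion's theorem on $U\times\{I<\infty\}$. This yields
\[
\liminf_{T\to\infty}\frac1T\log\int e^{\tau\rho}\,d\Pi_n\ge\max_x\min_{u\in U}\big\{(1-s)h^j(u,x)-s\lambda I(x)\big\}=\min_U\Gamma^j .
\]
By \eqref{eq:minGj} the left side is at least $\Gamma(u_{s,L})$.

Now \eqref{eq:info} and the constant strategy $u=u_{s,L}$ give
\[
\int e^{\tau\rho}\,d\Pi_n\le g(\tau,\Pi_n)\le\int e^{\tau h(u,F)}\,\Pi_n(dF).
\]
By \eqref{eq:up} and the lower bound, all three terms are of the form $\exp(T\Gamma(u)+o(T))$. This proves the statement on the value. For $\eta>0$ it also gives
\[
\int_{\{D_u>\eta\}}e^{\tau\rho}\,d\Pi_n\le e^{-\eta\tau}\int e^{\tau h(u,F)}\,\Pi_n(dF)=e^{-\eta\tau+o(T)}\int e^{\tau\rho}\,d\Pi_n ,
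\]
which is \eqref{eq:conc}. The moment condition of Proposition~\ref{pr:crit} is (R2). Hence $u^\star_{sT}=u^\star(\tau,\Pi_n)\to u_{s,L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Let $\tau$ and $n$ be as above, and write $w:=\overline F(L_T)$. With probability tending to one, no claim before $sT$ exceeds $L_T$. It therefore suffices to prove convergence, for almost every path, along any sequence of horizons with this property. By (R2) and Proposition~\ref{pr:crit}, only \eqref{eq:conc} has to be checked.

Under $\Pi_n$, the variable $w$ has a Beta distribution with parameters $\eps_T$ and $n':=n+H((0,L_T])$, where $n'/T\to s\lambda$. For fixed $\zeta>0$ its density equals $\eps_Te^{o(T)}(1-w)^{n'-1}$, uniformly on $[\zeta,1]$. By \eqref{eq:rho0}, $\rho(F)=\rho_0(w)$ on $\{w\ge\zeta\}$ for large $T$. Hence, for every nondegenerate closed interval $E\subset(0,1]$,
\begin{equation}\label{eq:beta}
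\frac1T\log\int_{\{w\in E\}}e^{\tau\rho}\,d\Pi_n\to\max_E\Theta-\gamma .
\end{equation}
On $\{w\le\zeta\}$ we have
\begin{equation}\label{eq:small}
(1-s)\rho(F)\le(1-s)h((a_M,0),F)\le\Theta(0)+C\zeta .
\end{equation}

\emph{Case $\gamma<\Delta(s)$.} Here $w_s^*>0$, and we take $u=(a_s,0)$. By \eqref{eq:beta}, the denominator in \eqref{eq:conc} has an exponential rate in $T$ of at least $\Theta(w_s^*)-\gamma>\Theta(0)$. For $w$ near $w_s^*$ and large $T$,
\[
D_u(F)=k_1(a_s)+\lambda w(m(a_s)-1)-\rho_0(w).
\]
This is continuous in $w$ and vanishes at $w_s^*$. So $\{D_u>\eta\}\subset\{|w-w_s^*|\ge\eta'\}$ for some $\eta'>0$. By \eqref{eq:beta} and \eqref{eq:small}, the rate of the numerator is at most
\[
\max\Big\{\Theta(0)+C\zeta,\ \max_{|w-w_s^*|\ge\eta'}\Theta(w)-\gamma\Big\}.
\]
For small $\zeta$ this is strictly less than $\Theta(w_s^*)-\gamma$.

\emph{Case $\gamma>\Delta(s)$.} We take $u=(a_M,0)$. By \eqref{eq:beta} and \eqref{eq:small}, the rate of the numerator is at most
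\[
\max\big\{\Theta(0)+C\zeta-(1-s)\eta,\ \Theta(0)+\Delta(s)-\gamma\big\},
\]
which is less than $\Theta(0)$ for small $\zeta$. It remains to show that the denominator has a rate of at least $\Theta(0)$.

Fix a large integer $v$ and put $r:=p/(\lambda v)$. Apply (R1) to the cells $(0,v]$ and $(v,\infty)$. The infimum of $I$ over $\{x_2>2r\}$ is at most $-\log(1-3r)$, so
\[
\Pi_n\big(\overline F(v)>2r\big)\ge(1-3r)^ne^{-o(T)} .
\]
By Markov's inequality, $\Pi_n(w>r)\le\eps_T/r$. Since $\gamma>0$, this is negligible in comparison when $v$ is large. Thus the event $\{\overline F(v)>2r,\ w\le r\}$ also has probability at least $(1-3r)^ne^{-o(T)}$. On this event $F((v,L_T])\ge r$, and so every action satisfies
\[
h((a,\beta),F)\ge k_1(a)-p\beta+\lambda r\beta v-\lambda r\ge k_1(a_M)-\lambda r .
\]
The rate of the denominator is therefore at least $\Theta(0)-\lambda r+s\lambda\log(1-3r)$. Letting $v\to\infty$ completes the proof.
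\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} N. Bariletto and N. Ho. Bayesian nonparametrics meets data-driven distributionally robust optimization. arXiv:2401.15771, 2024.

\bibitem{BG} N. B\"auerle and S. Grether. Extremal behavior of long-term investors with power utility. arXiv:1703.04423, 2017.

\bibitem{BL} N. B\"auerle and G. Leimcke. Bayesian optimal investment and reinsurance with dependent financial and insurance risks. arXiv:2103.05777, 2021.

\bibitem{BS} D.P. Bertsekas and S.E. Shreve. Stochastic optimal control: The discrete time case. Academic Press, New York, 1978.

\bibitem{CCC} C. Ceci, K. Colaneri and A. Cretarola. Optimal reinsurance and investment under common shock dependence between financial and actuarial markets. arXiv:2105.07524, 2021.

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. Prediction, learning, and games. Cambridge University Press, 2006.

\bibitem{CM} T. Chen and J. Myung. Nonparametric adaptive Bayesian stochastic control under model uncertainty. arXiv:2011.04804, 2020.

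\bibitem{CJL} P. Collin-Dufresne, M. Johannes and L.A. Lochstoer. Parameter learning in general equilibrium: The asset pricing implications. American Economic Review 106(3), 664--698, 2016.

\bibitem{DZ} A. Dembo and O. Zeitouni. Large deviations techniques and applications. Springer, New York, 2nd edition, 1998.

\bibitem{Fe} T.S. Ferguson. A Bayesian analysis of some nonparametric problems. Annals of Statistics 1(2), 209--230, 1973.

\bibitem{GO} A.J. Ganesh and N. O'Connell. A large-deviation principle for Dirichlet posteriors. Bernoulli 6(6), 1021--1034, 2000.

\bibitem{HT} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. Proceedings of COLT, 67--79, 2010.

\bibitem{KW} R. Korn and P. Wilmott. Optimal portfolios under the threat of a crash. International Journal of Theoretical and Applied Finance 5(2), 171--187, 2002.

\bibitem{LS} Y. Lu and J. Stachurski. Rare states and long-run pricing. arXiv:2609.27134, 2026.

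\bibitem{Sc} L. Schwartz. On Bayes procedures. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 4, 10--26, 1965.

\bibitem{Si} M. Sion. On general minimax theorems. Pacific Journal of Mathematics 8(1), 171--176, 1958.

\bibitem{St} J. Steiner. Seminar abstract on long-horizon expected utility and large deviations. Economics seminars, Tel Aviv University, 2025--26.

\bibitem{VEK} B.P.G. Van Parys, P. Mohajerin Esfahani and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. Management Science 67(6), 3387--3402, 2021.

\bibitem{We} M.L. Weitzman. On modeling and interpreting the economics of catastrophic climate change. Review of Economics and Statistics 91(1), 1--19, 2009.

\bibitem{Wh} P. Whittle. Risk-sensitive optimal control. Wiley, Chichester, 1990.

\end{thebibliography}
\end{document}
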